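# Symmetry Groups from Repeated Distance Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when repeated rows of a planar Euclidean cost matrix certify a geometric symmetry. Suppose that M points have the same multiset of distances to an N-point set T in the plane. We prove that if M ≥ κ√N, for an absolute constant κ, then T has a rotation group of order at least M^{1−o(1)}. We also bound the number of orbits that the M points meet, optimally up to a factor of two. No genericity or prior symmetry is assumed. The square-root threshold is sharp, since there are sets with M = √N and no symmetry at all. In three dimensions the conclusion fails even for M = N.

## 1. Introduction

Symmetry can greatly reduce the size of a discrete optimal transport problem. Zhang et al. (2026) exploit it without being given the group. They sort each row of the cost matrix and treat rows with equal contents as one orbit. Their justification assumes that a symmetry group exists and that different orbits give different sorted rows. The second assumption is supported by a genericity argument, and they show by example that it can fail.

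We ask what the test proves when both assumptions are dropped: *how many rows must agree before the target set is forced to be symmetric?* The closest result we know is due to Nikolov & Rafailov (2012, Theorem 2). If the sums of the 2k-th powers of the distances to N planar points are constant on a circle for k = 1, …, N−1, then the points form a regular polygon. By counting zeros of trigonometric polynomials, this covers the case of at least 2N−1 agreeing rows. With only M rows, that count controls only the moments of order below M/2, which need not determine whether the set is symmetric.

This work answers the question in the plane, up to a constant factor. We make two contributions.

**A sharp threshold for detecting symmetry.** A constant multiple of √N agreeing rows forces a large rotation group, while √N agreeing rows can occur with no symmetry.

**A sharp bound on merged orbits.** Above the threshold, the agreeing rows may still represent several orbits. We bound their number in terms of the number of target orbits, and the bound is attained within a factor of two.

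In related work, Boutin & Kemper (2004) reconstruct generic sets from their internal distances. Kodama & O'Hara (2024) and Pham et al. (2026) use internal distances to recognize regular polygons. Here the observation points are arbitrary and need not belong to the set. Agranovsky & Quinto (2001) describe the stationary sets of waves with finitely supported initial data, and our threshold example uses the odd reflection symmetry that appears in that theory.

## 2. Preliminaries

### 2.1. Distance Patterns

Let T ⊂ ℂ have N ≥ 2 points. The *distance pattern* of x is the multiset {|x−t| : t ∈ T}. A *pattern class* is any finite set X of points with a common pattern. We write M = |X| and assume M ≥ 2.

The sum of the squared distances from x to T determines the distance from x to the centroid of T. After a similarity, we may therefore assume that the centroid is 0 and that X lies on the unit circle.

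### 2.2. Active Frequencies and Rotations

Split T∖{0} by modulus into nonempty sets T₁, …, T_r with radii ρ₁, …, ρ_r, and put

$$p_{i,m}=\sum_{t\in T_i}t^m .$$

An integer m ≥ 1 is *active* if p_{i,m} ≠ 0 for some i. Let r_m be the number of such indices i. Let a be the smallest active integer, and set R = N/a.

Power sums determine each T_i. Hence multiplication by a unit complex number ζ preserves T exactly when ζ^m = 1 for all active m. The group H of rotations preserving T therefore satisfies

$$|H|=\gcd\{m: m\text{ is active}\}.\tag{1}$$

## 3. Pattern Rigidity: Large Classes Force Symmetry

Let ν(x) be the largest number of distinct prime factors of a positive integer at most x. The standard divisor bound gives 2^{ν(x)} ≤ C_ε x^ε for every ε > 0.

**Theorem 3.1.** *There is an absolute constant κ such that the following hold whenever M ≥ κ√N.*

*(a) The group H is nontrivial, and X meets at most 2^{1+ν(N/|H|)} orbits of H.*

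*(b) X is a pattern class for each T_i separately.*

*In particular, |H| ≥ c_ε M(M/N)^ε for every ε > 0, where c_ε > 0 depends only on ε.*

The proof is in Appendix A.4. The theorem also limits how badly orbit identification can fail on symmetric data.

**Corollary 3.2.** *Let a finite group G of plane isometries preserve a source set S and the target T, and act freely on S. If |G| ≥ κ√N, then every class of equal sorted rows meets at most 2^{1+ν(2N/|G|)} orbits of the full symmetry group of T, whatever the size of S.*

Indeed, every row class contains a G-orbit, and |H| ≥ |G|/2.

## 4. Recovering the Rotation Group

By (1), we need a large common divisor of the active frequencies. We find it in three stages: (i) derive sparse equations on X; (ii) find an approximate period; and (iii) show that the period is exact.

### 4.1. Sparse Equations

For a polynomial Q, let Q* be obtained by conjugating its coefficients and replacing z by 1/z.

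**Lemma 4.1.** *(a) For every active m there is an identity*

$$Q_m(x)x^m+\sum_{|n|<m}b_{m,n}x^n+Q_m^*(x)x^{-m}=0\qquad(x\in X).\tag{2}$$

*Here Q_m is a polynomial with Q_m(0) ≠ 0 and deg Q_m < r_m, and b_{m,n} = 0 unless n = 0 or |n| is active.*

*(b) If M ≥ 7√N, then r ≤ R ≤ a and r ≤ M/8.*

The proof, in Appendix A.1, combines the moment expansion used by Nikolov & Rafailov (2012) with the classical dimension count for Euclidean designs (Delsarte & Seidel, 1989).

### 4.2. An Approximate Period

From now on, M ≥ κ√N with κ sufficiently large. Put L = deg Q_a and K = 2N/L, with K = ∞ if L = 0. Since L < r ≤ N/a, we have a ≤ K.

**Proposition 4.2.** *There is a positive integer e such that q = (a+L/2)/e exceeds 2R and every active m ≤ K is at distance less than r/2 from qℤ.*

Equation (2) makes a high power of x agree on X with an algebraic function of low degree. Dirichlet approximation then forces a multiplicative relation between such functions. The proof is in Appendix A.2. The principle that many coincidences force a multiplicative relation is familiar from gcd bounds in function fields (Corvaja & Zannier, 2008), although we use none of those bounds.

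### 4.3. Exactness of the Period

**Proposition 4.3.** *We have L = 0, and every active frequency is an integer multiple of the number q constructed for Proposition 4.2.*

The proof, in Appendix A.3, shows that a nonzero error would violate Newton's identities for one of the sets T_i.

## 5. Examples

Three constructions mark the limits of Theorem 3.1. They are verified in Appendix A.5.

**Proposition 5.1.**

*(a) **The threshold is sharp.** For every k ≥ 3, some planar set of k² points has trivial symmetry group and a pattern class of size k.*

*(b) **The orbit count is sharp within a factor of two.** For every s ≥ 1, there are T and X with M ≥ κ√N and ν(N/|H|) ≤ s such that X consists of 2^s orbits of H.*

*(c) **Planarity is necessary.** For every k ≥ 7, some set of k points in ℝ³ has trivial symmetry group and a pattern class of size k.*

## 6. Discussions

Several questions remain. (1) The constant κ is effective but large, and we have not optimized it. (2) The theorem concerns exact equality of patterns. It gives no guarantee for noisy costs. (3) A row class certifies symmetry of the target. A full symmetry reduction also needs compatible symmetry of the source and the measures. Requiring all rows and all columns to lie in large classes might lower the threshold.

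## 7. Conclusion

In the plane, sufficiently many equal sorted rows prove that a symmetry group exists. The required number has order √N. Above that threshold, the rows lie in few orbits of the group, even for non-generic data.

## A. Proofs and Examples

All constants in O(·), and the positive constants c and c₁, are absolute and independent of κ.

### A.1. Proof of Lemma 4.1

*Proof.* (a) For |z| = 1, we have |z−t|^{2k} = (1−t̄z)^k(1−t/z)^k. Thus

$$\sum_{t\in T}|z-t|^{2k}=\sum_{|m|\le k}f_{m,k}z^m,\qquad f_{-m,k}=\overline{f_{m,k}},\tag{3}$$

where, for 1 ≤ m ≤ k,

$$f_{m,k}=(-1)^m\sum_i\overline{p_{i,m}}\,W_{m,k}(\rho_i^2),\qquad W_{m,k}(\xi)=\sum_{j=0}^{k-m}\binom{k}{m+j}\binom kj\xi^j .\tag{4}$$

The function (3) is constant on X, and W_{m,k} has degree exactly k−m. If m is active, Vandermonde's determinant gives some k with m ≤ k < m+r_m and f_{m,k} ≠ 0. Taking Q_m(z) = Σ_{j=0}^{k−m} f_{m+j,k}z^j proves (2).

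(b) A nonzero Laurent polynomial with exponents in [−k,k] has at most 2k nonzero roots. Hence f_{m,k} = 0 for 1 ≤ m ≤ k < M/2. By the triangular form of (4),

$$\sum_{t\in T}t^m|t|^{2j}=0\qquad(m\ge1,\ j\ge0,\ m+j<M/2).\tag{5}$$

Put b = ⌈M/6⌉. On T∖{0}, consider the functions t^m|t|^{2j} with 0 ≤ m < b and 0 ≤ j < min(b,r). Those with different m are orthogonal by (5), because 3(b−1) < M/2. Those with the same m are linearly independent by Vandermonde's determinant. Therefore N ≥ b·min(b,r). Since b² > N, we obtain r ≤ 6N/M ≤ M/8.

By Newton's identities, the first |T_i| power sums of T_i cannot all vanish. So a ≤ |T_i| for every i, which gives r ≤ R. Counting roots of (2) for m = a gives M < 2(a+r). Thus a > 3M/8 > √N, and R ≤ a. ∎

### A.2. Proof of Proposition 4.2

*Proof.* **Step 1: heights, valuations and masses.** We regard algebraic functions of z as meromorphic functions on a connected compact Riemann surface Σ over the z-sphere. Fix a point o above z = 0, and define

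$$h(f)=\frac{\deg f}{\deg z},\qquad v(f)=\frac{\operatorname{ord}_o f}{\operatorname{ord}_o z}.$$

Constants have height h equal to 0, and v(0) = ∞. Give each point of Σ a mass μ equal to its ramification index divided by deg z. Every fibre of z then has mass 1.

We pass to a finite branched cover whenever we need a new root. This preserves heights, valuations and the masses of preimages.

We have h(z) = 1 and h(1/f) = h(f). Each of f₁+f₂, f₁f₂, and any root of u²+f₁u+f₂ has height at most h(f₁)+h(f₂), as one sees by comparing pole orders.

We will use the following observation three times. Suppose that

$$Q_mu+F+Q_m^*/u=0,\qquad |v(u)|=\gamma>0,\qquad v(F)>-\gamma .$$

Then

$$v(u)=-\gamma\quad\text{and}\quad \deg Q_m=2\gamma.\tag{6}$$

Indeed, the outer terms have valuations v(u) and −deg Q_m−v(u). The smaller of these is at most −γ. The minimum valuation in a vanishing sum occurs at least twice, so these two valuations are equal.

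**Step 2: the first frequency.** Consider the two roots w of

$$Q_aw+b_{a,0}+Q_a^*/w=0.$$

Both have h(w) ≤ 3L and v(w) = −L/2. The valuation follows from (6) if v(w) ≠ 0. If v(w) = 0, the equation forces L = 0.

At least M/2 points x ∈ X satisfy Q_a(x) ≠ 0. By (2), at every point above such an x, one of the roots takes the value x^a. We can therefore choose w so that, with g = w/z^a, the set

$$Y=\{\omega\in\Sigma: z(\omega)\in X,\ g(\omega)=1\}$$

has mass at least M/4.

Let y be an e-th root of g. Put q = (a+L/2)/e and Y_y = {ω ∈ Y : y(ω) = 1}. For fixed e, the sets Y_y are disjoint. We record three facts.

First,

$$v(z^ny^j)=n-jq.\tag{7}$$

Second, if F is a linear combination of monomials z^n y^j with |n| ≤ A and |n−jq| ≤ B, then

$$h(F)=O(B+LA/a).\tag{8}$$

To see this, note that the divisor of such a monomial is (n−ja/e)div(z)+(j/e)div(w), where

$$|j|/e\le(A+B)/a,\qquad |n-ja/e|\le B+L(A+B)/(2a).$$

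At each point, the pole order of F is at most the largest pole order of its monomials. Summing over Σ and using h(w) ≤ 3L and L ≤ a proves (8).

Third, if f ≠ 0 lies in an extension of ℂ(z,y) of degree at most two, then

$$\mu\{\omega\in Y:f(\omega)=0\}\le4h(f).\tag{9}$$

Near a point of Y above x, the function w is a Laurent series in (z−x)^{1/2}. So is y, because g takes the value 1 there. Thus f is a Laurent series in (z−x)^{1/4}. A zero of f at that point has order at least one quarter of the ramification index. Summing these orders proves (9).

**Step 3: the induction hypothesis.** Let η_s = (2s+1)²(9/10)^s. This sequence is bounded and summable. After s refinements, we will have an integer e ≥ 2^s and a set ℬ of e-th roots of g such that

$$|\mathcal B|\le\eta_s\sqrt e,\qquad \sum_{y\in\mathcal B}\mu(Y_y)\ge\frac M4-c_1\sqrt N\sum_{i<s}\eta_i .\tag{10}$$

The constant c₁ comes from Step 4. Initially s = 0, e = 1 and ℬ = {g}.

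For large κ, the total mass in (10) is at least M/8. Hence some y₀ ∈ ℬ has μ(Y_{y₀}) ≥ cM/√e. The function y₀ is nonconstant by (7). Applying (8) and (9) to y₀−1 gives μ(Y_{y₀}) = O(q) = O(a/e). Consequently, after decreasing c,

$$\sqrt e=O(a/M),\qquad \min\{q,\mu(Y_{y_0})\}\ge cM^2/a\ge c\kappa^2R.\tag{11}$$

In particular, q > 2R. If every active m ≤ K is at distance less than r/2 from qℤ, we stop.

**Step 4: one refinement.** Otherwise, let m be the smallest active frequency for which this fails. For n = 0, and for active |n| < m, let j(n) be the integer nearest to n/q. For y ∈ ℬ, put

$$F_y=\sum_{|n|<m}b_{m,n}z^ny^{j(n)},$$

and consider the roots u of

$$Q_mu+F_y+Q_m^*/u=0.\tag{12}$$

Since m ≤ K, we have Lm/a ≤ 2R. Therefore (8) gives h(F_y) = O(R), and so h(u) = O(R). Also v(F_y) > −r/2 by (7). Since deg Q_m < r, observation (6) implies

$$|v(u)|<r/2.\tag{13}$$

Set J = ⌈√(q/R)⌉. Dirichlet's approximation theorem gives coprime integers p and j with

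$$1\le p\le J,\qquad |pm-jq|\le q/J.$$

These integers do not depend on y. By (8),

$$h(u^p-z^{pm}y^j)=O(JR+q/J)=O(\sqrt{qR})=O(\sqrt{N/e}).\tag{14}$$

Call a root u *good* if u^p = z^{pm}y^j identically. Choose integers α and β with αj+βp = 1. A good root defines a *child* of y,

$$y'=(u/z^m)^\alpha y^\beta,\qquad\text{which satisfies}\qquad y'^p=y,\quad u=z^my'^j .$$

Replace e by pe and ℬ by the set of all children.

We now bound the mass lost. By (2), at each point of Y_y where Q_m(z) ≠ 0, some root of (12) takes the same value as z^m. If that root is good, the point belongs to Y_{y'}. Otherwise, the point is a zero of the nonzero function in (14). The zeros of Q_m have total mass at most r ≤ √(qR).

By (9), the loss is therefore O(√(N/e)) for each y. Summing over ℬ gives at most c₁η_s√N, for an absolute c₁. This proves the new mass bound in (10).

In particular, a child exists. Then (7) and (13) give |m−jq/p| < r/2. By the choice of m, we must have p ≥ 2.

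**Step 5: counting children.** It remains to prove the first bound in (10). For ℓ ∈ {2,3}, let e_ℓ be the largest power of ℓ dividing e, and call y^{e/e_ℓ} the *ℓ-label* of y. For I ⊂ {2,3}, let D_I be the largest number of members of ℬ sharing all labels indexed by I. Thus D_∅ = |ℬ|.

A child's ℓ-label determines its parent's ℓ-label, and each parent has at most two children. So every D_I at most doubles in a refinement.

Suppose now that p ≤ 4, so that p is a power of some ℓ ∈ {2,3}. Two further facts hold.

- Siblings have different ℓ-labels. Their ratio is a nontrivial p-th root of unity, and the exponent defining the label is prime to ℓ.
- Parents with two children have at most two ℓ-labels among them. For such a parent, multiplying the two roots of (12) gives y^{2j} = (Q_m^*/Q_m)^p z^{−2pm}, which is independent of y. The ratio of two such labels thus has order dividing gcd(e_ℓ,2j). This gcd divides 2, because ℓ ∤ j.

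Hence, when p ≤ 4, D_I does not increase if ℓ ∈ I, and it increases by at most 2D_{I∪{ℓ}} otherwise. If s′ of the first s refinements have p ≥ 5, induction gives

$$D_I\le(2s+1)^{2-|I|}2^{s'}.$$

Since 2 ≤ (9/10)√5 and 1 ≤ (9/10)√2, we have 2^{s′} ≤ (9/10)^s√e. This proves (10) after the refinement.

Each refinement at least doubles e, while (11) bounds e. The process therefore stops, and its final q has the required properties. ∎

### A.3. Proof of Proposition 4.3

*Proof.* Keep the final e, q and y₀ from Appendix A.2. For active m ≤ K, let j(m) be the integer nearest to m/q, and put δ(m) = m−j(m)q. Then |δ(m)| < r/2 and δ(a) = −L/2.

It suffices to show that every δ(m) vanishes, since this gives L = 0 and hence K = ∞. Suppose otherwise, and define

$$\sigma=\max_{m\le K,\ m\text{ active}}\frac{|\delta(m)|}{m}>0.$$

The maximum exists because δ is bounded. Let m be the smallest maximizer, and put γ = σm. Every smaller active n satisfies |δ(n)| < γ.

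**A small circle is active at m.** Form F_{y₀} for this m as in Step 4, and put u = z^m y₀^{j(m)}. The function

$$Q_mu+F_{y_0}+Q_m^*/u$$

has height O(R) by (8), and it vanishes on Y_{y₀} by (2). For large κ, (9) and (11) force it to vanish identically. Since v(u) = δ(m) and v(F_{y₀}) > −γ, observation (6) gives

$$\delta(m)=-\gamma,\qquad r_m>\deg Q_m=2\gamma.$$

Choose the smallest of the r_m sets T_i with p_{i,m} ≠ 0, and put K′ = R/σ. Then

$$|T_i|<\frac{N}{2\gamma}=\frac{N}{2\sigma m}\le\frac{K'}2.\tag{15}$$

Moreover, K′ ≤ K. This is immediate if L = 0, and otherwise it follows from σ ≥ L/(2a). Any active n ≤ K with δ(n) = −σn satisfies

$$n<\frac r{2\sigma}\le\frac{K'}2.\tag{16}$$

This applies in particular to n = m.

**Newton's identities give a contradiction.** Consider the formal power series

$$E(\xi,\tau)=\exp\Big(-\sum_{n\le K',\ n\text{ active}}\frac{p_{i,n}}n\,\xi^n\tau^{j(n)}\Big).$$

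Every monomial ξ^nτ^j in E satisfies |n−jq| ≤ σn. For n ≤ K′, this bound is at most R < q/2. So at most one exponent j occurs for each such n.

Through degree K′, the series E(ξ,1) agrees with ∏_{t∈T_i}(1−tξ). It follows that E has no monomial with |T_i| < n ≤ K′.

Now retain only the monomials of E with n−jq = −σn, and set τ = 1. Such a monomial can arise only as a product of monomials satisfying the same equality. The result is therefore exp U, where

$$U(\xi)=-\sum_{\delta(n)=-\sigma n}\frac{p_{i,n}}n\,\xi^n .$$

The coefficient of ξ^m in U is nonzero, and deg U < K′/2 by (16). By (15) and the preceding paragraph, exp U agrees through degree K′ with a nonzero polynomial P of degree less than K′/2.

Hence ξP′ and ξU′P agree through degree K′. Both have degree less than K′, so they are equal. This is impossible, because the second has degree deg U+deg P > deg P. ∎

### A.4. Proof of Theorem 3.1

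*Proof.* Put d = |H|. By (1) and Proposition 4.3, d is a positive integer multiple of q. Thus d > 2r. In particular, H is nontrivial, and distinct active frequencies differ by more than r.

We claim that, for every active m and every i,

$$\operatorname{Re}(\overline{p_{i,m}}\,x^m)\ \text{ is constant on }X.\tag{17}$$

Assume this for all smaller active frequencies, and consider (3) for k = m, …, m+r−1. Larger active frequencies do not appear, and smaller ones contribute constants by (4). Therefore

$$\sum_iW_{m,k}(\rho_i^2)\operatorname{Re}(\overline{p_{i,m}}\,x^m)$$

is constant on X for these r values of k. The coefficient matrix is invertible, which proves (17).

By (3), (4) and (17), all power sums of the squared distances from x to T_i are constant on X. This proves (b).

A line meets the unit circle in at most two points. Thus (17) also shows that x^m takes at most two values on X for every active m.

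For each prime ℓ dividing a/d, choose an active m_ℓ with ℓ ∤ m_ℓ/d. These frequencies, together with a, have gcd d, so the corresponding powers of x determine x^d. There are at most 1+ν(N/d) of them, since a ≤ N. The value of x^d determines the H-orbit of x, which proves (a).

Finally, (a) gives M ≤ 2C_θ d(N/d)^θ for every θ ∈ (0,1). Taking θ = ε/(1+ε) yields the stated lower bound on d. ∎

### A.5. Proof of Proposition 5.1

*Proof.* Let U_k denote the set of k-th roots of unity.

(a) Choose a sufficiently small nonzero λ ∈ ℂ whose argument is an irrational multiple of π. The set T₀ = U_k+λU_k consists of k well-separated clusters, and X = U_k is a pattern class for it. Form T by replacing the cluster 1+λU_k with 1−λ̄U_k.

For each x ∈ X, the isometry

$$t\longmapsto1-x\,\overline{(t-1)}$$

fixes x and sends the old cluster to the new one. So X is still a pattern class for T.

Any symmetry of T permutes the clusters, and hence their centres U_k. It is therefore t ↦ ζt or t ↦ ζt̄ with ζ ∈ U_k. A rotation preserves the set of offsets of each cluster from its centre. It must then fix the exceptional cluster, so it is the identity. A reflection changes the offsets λU_k to λ̄U_k ≠ λU_k. It would have to send all k−1 ≥ 2 ordinary clusters to the exceptional one, which is impossible.

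(b) Let P be the product of the first s primes, and let d ≥ 2. With ℓ ranging over these primes, define

$$X=\Big\{x: x^d=\exp\Big(2\pi i\sum_\ell\epsilon_\ell/\ell\Big)\text{ for some }\epsilon_\ell\in\{0,1\}\Big\}.$$

This set consists of 2^s orbits of U_d. Put m_ℓ = dP/ℓ. On X, the power x^{m_ℓ} takes only the values 1 and exp(2πiP/ℓ²).

Choose distinct radii ρ_ℓ > 0, and let T be the union of the regular polygons

$$\{t:t^{m_\ell}=\rho_\ell^{m_\ell}\exp(\pi iP/\ell^2)\}.$$

The reflections of the ℓ-th polygon exchange the two values of x^{m_ℓ}. Thus X lies in one orbit of that polygon's dihedral group. It follows that X is a pattern class for each polygon, and hence for T.

We have |H| = gcd(m_ℓ) = d. Also, N/d = Σ_ℓ P/ℓ is less than the product of the first s+1 primes, so ν(N/d) ≤ s. For fixed s, the ratio M/√N tends to infinity with d. Hence M ≥ κ√N for large d.

(c) In ℂ×ℝ, take X = U_k×{0}. Let T consist of the points (e^{2πij/k}, ±2) for 0 ≤ j < k, with the plus sign exactly when j ∈ {0,1,3}. The signs do not affect distances to X, so X is a pattern class.

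Distances within a level are at most 2, and distances between levels are at least 4. The levels have different sizes, so every symmetry preserves each level. The upper level is a scalene triangle and is therefore fixed pointwise. The only nonidentity isometry fixing it pointwise is the reflection in its plane, which does not preserve the lower level. ∎
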